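# The information flow cost of stochastic dependence

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bayesian networks; Information flows; Common cause principle; Multi-information; Circuit complexity

## Abstract

We determine how much information flow is needed to generate stochastic dependence when every node has at most $d$ parents and a bounded number of states. For distributions of $n$ bits with multi-information at most $t$, where $1\le t\le n$, the worst case has order $nt+n^{d/(d-1)}$. Without noise in the mechanisms it has order $n^2$. The lower bound comes with a sharp version of the common cause principle: if the total flow is $\Phi\ge1$, then $\exp O(\Phi^{1-1/d})$ common causes suffice to screen off two variables to any fixed accuracy, however large the network is.

## 1. Introduction

### 1.1. The problem of generating dependence

Reichenbach's principle [13] traces stochastic dependence back to causal relations. Ay [1] made it quantitative by means of the information flows of [2]. He showed that if a Bayesian network $\mathfrak B$ generates a distribution $p$ on some of its nodes, then the multi-information of $p$ is bounded by the total flow:

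$$I(p)\le \mathbb F(\mathfrak B):=\sum_v \mathbb F(X_{\mathrm{pa}(v)}\to X_v). \tag{1}$$

This gives a necessary amount of flow. We ask how much is sufficient.

Without restrictions on the mechanisms, a complete acyclic graph on the observed nodes attains equality in (1). Its last node, however, reads all the others. We therefore require that each node has at most $d$ parents and $q$ states, and we allow any number of hidden nodes. For distributions of $n$ bits, the least total flow $\mathbb F_{d,q}(p)$ then satisfies

$$I(p)\le \mathbb F_{d,q}(p)\le O\big(nI(p)+n^{d/(d-1)}\big), \tag{2}$$

and both terms on the right are necessary. In particular, a single bit of dependence can require a flow of order $n^{d/(d-1)}$.

Earlier work following [1] studies the solution sets of information inequalities [3], infers common ancestors of many variables [16], and bounds dependence for a given graph [11]. Wolpert and Kolchinsky [18] pose related optimization problems for the thermodynamic costs of circuits. To my knowledge, the minimum in (2) has not been studied.

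The closest results concern the energy of a deterministic circuit, which is the largest number of gates that output 1 on any input. Every function of $n$ bits can be computed with energy $O(n)$, and a function that depends on $N$ bits needs energy $\Omega(\log N)$; see [17] and the references there. Information flow behaves differently, because rare signals are expensive and noise can make them cheaper.

### 1.2. An example

Let $Y$ be a fair bit, and let an independent switch be on with small probability $\gamma$. A relay copies $Y$ when the switch is on. If the relay outputs 0 otherwise, the flow into it is $h(\gamma/2)\sim\frac\gamma2\log\frac1\gamma$, where $h$ is the binary entropy. If it tosses a fair coin instead, the flow is only $\gamma$.

Now let a binary tree of relays select one of $2^m$ bits according to a uniform address. At depth $j$ there are $2^j$ relays, each in use with probability $2^{-j}$. Their total flow has order $m^2$ without noise and order $m$ with noise. But the switches are rare signals too, and they have to be computed. The exponent $d/(d-1)$ describes how well switches can be shared among relays with $d$ parents.

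### 1.3. Organization of the paper

Section 2 fixes the notation. Section 3 bounds the number of causes that a given flow can make relevant, and Section 4 treats (2) and its sharpness. The Appendix contains a comparison principle for networks, the constructions, and the proofs of the theorems.

## 2. Preliminaries

### 2.1. Networks and their total flow

Fix integers $d,q\ge2$. All constants, including those in $O,\Omega,\Theta$, depend only on $d$ and $q$. Logarithms have base 2. We use standard facts from information theory [5].

A *$(d,q)$-network* $\mathfrak B$ consists of a finite directed acyclic graph on a set $V$, with $|\mathrm{pa}(v)|\le d$ for all $v$, and kernels $k^v(x_{\mathrm{pa}(v)};x_v)$ on the state set $\{0,\dots,q-1\}$. States of probability zero are allowed. The joint distribution is $P=\prod_v k^v$, its marginals are $p_v$, and $Q:=\prod_v p_v$. The network is *noise-free* if every node other than a root is a function of its parents.

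The multi-information $I(p)$ is the relative entropy of $p$ from the product of its marginals. By [1, Eqs. (15) and (18)], the local and total flows satisfy

$$\mathbb F_v:=\mathbb F(X_{\mathrm{pa}(v)}\to X_v)=I(X_{\mathrm{pa}(v)}:X_v),\qquad \mathbb F(\mathfrak B)=D(P\|Q). \tag{3}$$

Roots have flow zero, and $\mathbb F_v\le H(X_v)$. For every distribution $\sigma$ on the states,

$$\mathbb F_v\le \mathbb E\,D\big(k^v(X_{\mathrm{pa}(v)};\cdot)\,\|\,\sigma\big), \tag{4}$$

with equality for $\sigma=p_v$.

### 2.2. Disturbances and runs

Let $U_v$, $v\in V$, be independent and uniform on $(0,1]$. We represent the network by the structural equations

$$X_v=\min\Big\{x: U_v\le\sum_{y\le x}k^v(X_{\mathrm{pa}(v)};y)\Big\}.$$

A *run* is a sample of the disturbances together with the resulting states. Let $Z_v$ be given by the same formula with $p_v$ in place of $k^v$. Thus $X\sim P$ and $Z\sim Q$. We call $v$ *active* in the run if $X_v\ne Z_v$.

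## 3. Information flow and the number of common causes

A bound on the total flow does not bound the size of a network, since arbitrarily many nodes may receive tiny flows. It does bound the number of disturbances that matter.

**Theorem 1.** *Let $T$ be a set of $n\ge1$ nodes of a $(d,q)$-network $\mathfrak B$, let $0<\varepsilon\le\frac12$, and put $B=(\mathbb F(\mathfrak B)+1)/\varepsilon+\log n$. There are a set $J\subseteq V$ and a function $g$ with*

$$|J|\le n\,2^{O(B^{1-1/d})},\qquad \Pr\{X_T\ne g(U_J)\}\le\varepsilon .$$

*For noise-free networks, the exponent $1-1/d$ can be replaced by $1/2$.*

The statement resembles Friedgut's junta theorem [7], with total flow in the role of total influence.

Now let $v,w$ be two nodes, neither an ancestor of the other. Their common causes are their common ancestors, and conditioning on all of these makes $X_v$ and $X_w$ independent. A bounded number of them achieves almost the same.

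**Theorem 2 (Screening off by few common causes).** *Let $v,w$ be such nodes of a $(d,q)$-network $\mathfrak B$, let $0<\varepsilon\le\frac12$, and put $B=(\mathbb F(\mathfrak B)+1)/\varepsilon$. There is a set $C$ of common causes of $v$ and $w$ with*

$$|C|\le 2^{O(B^{1-1/d})},\qquad I(X_v:X_w\mid X_C)\le h(\varepsilon)+\varepsilon\log q .$$

*For noise-free networks, the exponent can be replaced by $1/2$.*

The next theorem shows that all these exponents are optimal.

**Theorem 3.** *Let $b\ge2$ be an integer and $m=b^{d-1}$. There is a $(d,2)$-network of total flow $O(b^d)$ with two nodes $v,w$, neither an ancestor of the other, such that:*

1. *$I(X_v:X_w\mid X_C)\ge\frac12$ for every set $C$ of at most $2^{m-1}$ common causes;*
2. *$\Pr\{X_w\neq g(U_J)\}\ge\frac14$ for every $g$ and every set $J$ of at most $2^{m-1}$ nodes.*

*For $d=2$ the network is noise-free.*

**Examples 1.** Both restrictions on the mechanisms are needed.

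(1) *Many parents.* Let $v$ and $w$ each compute the parity of the same $N$ fair roots. The total flow is 2, but no proper subset of the roots reduces the dependence.

(2) *Many states.* Let the address in Section 1.2 be a single root with $2^m$ states. Each noisy relay then needs three parents, and the tree has flow at most $m$. Two such trees reading the same roots have property 1 of Theorem 3, with flow at most $2m$. ★

## 4. The least flow that generates a distribution

For a distribution $p$ on $\{0,1\}^n$, let $\mathbb F_{d,q}(p)$ be the infimum of $\mathbb F(\mathfrak B)$ over all $(d,q)$-networks in which some $n$ distinct nodes have joint distribution exactly $p$. Let $\mathbb F^0_{d,q}(p)$ be the same infimum over noise-free networks.

**Theorem 4.** *For $n\ge2$, every distribution $p$ on $\{0,1\}^n$ satisfies*

$$\mathbb F_{d,q}(p)=O\big(nI(p)+n^{d/(d-1)}\big),\qquad \mathbb F^0_{d,q}(p)=O(n^2).$$

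For $f:\{0,1\}^{n-\ell}\to\{0,1\}^\ell$, let $p_f$ be the uniform distribution on the pairs $(x,f(x))$. It has entropy $n-\ell$, so $I(p_f)\le\ell$.

**Theorem 5.** *Let $1\le\ell\le n/2$. As $n\to\infty$, uniformly in $\ell$, all but a vanishing fraction of the functions $f$ satisfy*

$$\mathbb F_{d,q}(p_f)=\Omega\big(n\ell+n^{d/(d-1)}\big),\qquad \mathbb F^0_{d,q}(p_f)=\Omega(n^2).$$

Taking $\ell=\lfloor\min\{t,n/2\}\rfloor$ answers the question of Section 1.1 up to constant factors.

**Corollary 1.** *For large $n$ and $1\le t\le n$,*

$$\sup_{I(p)\le t}\mathbb F_{d,q}(p)=\Theta\big(nt+n^{d/(d-1)}\big),\qquad \sup_{I(p)\le t}\mathbb F^0_{d,q}(p)=\Theta(n^2).$$

**Example 2.** Observe $n-1$ fair bits together with a typical Boolean function of them. Inequality (1) certifies at most one bit of flow. The flow actually required has order $n^2$ with two parents per node, $n^{3/2}$ with three, and $n^{4/3}$ with four. Although the function is deterministic, these savings are possible only with noisy mechanisms. ★

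## Appendix

### A.1. Comparing two runs

We trace a disagreement between two runs backwards through the graph, as in disagreement percolation [4] and in [17, Theorem 6]. The main point is that the nodes reached in this way have short descriptions.

We use the sunflower lemma [6]: among more than $j!\,(M-1)^j$ distinct sets of size $j$, there are $M$ whose pairwise intersections all coincide. Its use in circuit lower bounds is familiar from [12].

Let $\mathfrak B^1,\mathfrak B^2$ be $(d,q)$-networks, each of total flow at most $\Phi$. Let $T$ be a set of $n\ge1$ nodes belonging to both. Let $W$ be a set of nodes that belong to both and have the same parents in both. A run $X^1$ of $\mathfrak B^1$ and a run $X^2$ of $\mathfrak B^2$ are *compatible at $v$* if $X^1_v\ne X^2_v$ implies all of the following:

- $v\in W$;
- $v$ is active in at least one of the runs;
- the runs differ at a parent of $v$.

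If $\mathfrak B^1=\mathfrak B^2$ and $W=V$, the runs are compatible wherever they use the same disturbance.

**Proposition 1.** *Let $0<\varepsilon\le\frac12$ and $B=(\Phi+1)/\varepsilon+\log n$. There is a set $J\subseteq T\cup W\cup\mathrm{pa}(W)$ with $|J|\le n2^{O(B^{1-1/d})}$ such that, under every coupling of the runs,*

$$\Pr\{X^1_T\ne X^2_T\text{ and the runs are compatible at all nodes of }J\}\le\varepsilon .$$

*If both networks are noise-free, the exponent can be replaced by $1/2$.*

**Proof.** Let $b$ be the least positive integer with $L:=b^d\ge c_0B$, where $c_0$ is a large constant. Then $b$ is large, $L=O(B)$, and $n\le2^L$.

A *chain* is a sequence $w_0,\dots,w_m$ with $w_0\in T$ and $w_{t+1}\in\mathrm{pa}(w_t)$. It is *short* if it has at most $L$ nodes. Each network has at most $nd^L\le(2d)^L$ short chains.

Call an event *negligible* if its probability is $O((\Phi+1)/L)$, with a constant independent of $c_0$. For an event $E$ determined by the states, (3) and data processing give

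$$P(E)\log\frac1{Q(E)}\le\Phi+1. \tag{5}$$

Hence $E$ is negligible if $Q(E)\le2^{-L}$.

*Step 1: Three properties of a run.* Fix one of the networks. Let $\delta_v(a)$ be the total variation distance between $k^v(a;\cdot)$ and $p_v$, and write $\delta_v=\delta_v(X_{\mathrm{pa}(v)})$. Let $\Delta_v$ be the distance from $U_v$ to the nearest partial sum of $p_v$. The $\Delta_v$ are independent, and

$$\mathbb E\,\delta_v^2\le\mathbb F_v,\qquad \Pr\{\Delta_v\le t\}\le2qt,\qquad v\text{ active}\ \Rightarrow\ \Delta_v\le\delta_v. \tag{6}$$

The first statement follows from Pinsker's inequality. For the last, note that at an active node $U_v$ lies between corresponding partial sums of the two distributions.

Put $\eta=2^{-b}/(2q)$ and $c_1=\log(4dq^{d+1})$. Outside a negligible event, the following hold.

- **(R1)** Every chain with $L$ nodes has fewer than $L/2$ active nodes.
- **(R2)** Every short chain has at most $b^{d-1}\log(8d)$ nodes with $\Delta_v\le\eta$.
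- **(R3)** If $N$ consists of the nodes of a short chain and their parents, then $\sum_{u\in N}\log(1/p_u(X_u))\le c_1L$. The same holds with $Z$ in place of $X$.

For (R1), put $\theta=(8d)^{-4}/(2q)$. The expected number of nodes with $\delta_v>\theta$ is at most $\Phi/\theta^2$, so the event that there are at least $L/4$ of them is negligible. The probability that some short chain has at least $L/4$ nodes with $\Delta_v\le\theta$ is at most

$$(2d)^L\,2^L\,(8d)^{-L}=2^{-L}.$$

By (6), every active node is of one of these two kinds. The same union bound proves (R2).

For (R3), each $N$ has at most $q^{(d+1)L}$ configurations, and a violating configuration has $Q$-probability below $2^{-c_1L}$. Summing over all short chains gives $Q$-probability at most $2^{-L}$. This settles the claim for $Z$, and (5) settles it for $X$.

*Step 2: Short lists of children.* A *trigger* is a pair $(v,a)$ such that $v$ lies on a short chain and $\delta_v(a)>\eta$. It *occurs* if $X_{\mathrm{pa}(v)}=a$.

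A configuration $s$ on a possibly empty set $S$ is a *core* if, for some $r\in\{b,b^2,\dots,b^{d-1}\}$, there are $2^{(d+4)r}$ triggers $(v,a)$ at distinct nodes such that:

- $S\subseteq\mathrm{pa}(v)$ and $a_S=s$;
- the sets $\mathrm{pa}(v)\setminus S$ are pairwise disjoint;
- $p_u(a_u)\ge2^{-r}$ for all $u\in\mathrm{pa}(v)\setminus S$.

We claim that, outside a negligible event,

- **(R4)** no core occurs, that is, $X_S\ne s$ for every core.

The expected number of occurring triggers is at most $\Phi/\eta^2$. So more than $2^{3b}$ occur with probability at most $4q^2\Phi2^{-b}$, which is negligible.

Now fix a core. Under $Q$, conditionally on $X_S=s$, its triggers occur independently, each with probability at least $2^{-dr}$. The expected number that occur is thus at least $2^{4b}$. There are at most $(2d)^L(q+1)^d$ cores, so Chernoff's bound gives

$$Q\{\text{a core occurs, and at most }2^{3b}\text{ triggers occur}\}\le(2d)^L(q+1)^d e^{-2^{4b}/8}\le2^{-L}$$

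for large $b$. With (5), this proves the claim.

Call a run *regular* if it satisfies (R1)–(R4). Since $(\Phi+1)/L\le\varepsilon/c_0$, we can fix $c_0$ so that each run is regular with probability at least $1-\varepsilon/2$.

A trigger $(v,a)$ is *clean* if no restriction of $a$ is a core. For a set $S$ and $r$ as above, let $\Lambda_r(S)$ consist of the nodes $v$ with $S\subseteq\mathrm{pa}(v)$ that have a clean trigger $(v,a)$ with $p_u(a_u)\ge2^{-r}$ for all $u\in\mathrm{pa}(v)\setminus S$. Then

$$|\Lambda_r(S)|\le(d+1)!\,\big(q^d2^{(d+4)r}\big)^{d+1}=2^{O(r)}. \tag{7}$$

To see this, enlarge each parent set to size $d+1$ by private dummy elements. If (7) failed, the sunflower lemma would give $q^d2^{(d+4)r}$ nodes whose parent sets meet pairwise in one set $S'\supseteq S$. At least $2^{(d+4)r}$ of their clean triggers would agree on $S'$. Their common restriction would be a core, a contradiction.

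*Step 3: A walk along a live chain.* Suppose both runs are regular. Call a chain *live* if each of its nodes lies in $W$ and is active in at least one run. By (R1), live chains are short.

Fix a live chain $w_0,\dots,w_m$ that is shortest among those with its end node. Give each parent $u$ of a node on the chain the *weight*

$$\rho_u=\max_{i=1,2}\log\frac1{p^i_u(X^i_u)}.$$

By (R3), the weights sum to at most $2c_1L$. Call $u$ *heavy* if $\rho_u\ge b$. There are $O(b^{d-1})$ heavy nodes.

A node of the chain is *faint* if no trigger occurs at it in either run. By (6) and (R2), there are $O(b^{d-1})$ faint nodes.

For any other node $w$ of the chain, list the weights of its parents as $\rho_{(1)}\ge\dots\ge\rho_{(d)}$, adding zeros if necessary. Call $w$ a *target* if $\rho_{(i)}<b^{d-i}$ for some $i\le d-1$. With the least such $i$, its *range* is $r(w)=b^{d-i}$, and its set $S(w)$ of *anchors* consists of its $i-1$ heaviest parents. We have:

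- (a) Every anchor of a target $w$ has weight at least $b\,r(w)$.
- (b) Every target $w$ belongs to the list $\Lambda_{r(w)}(S(w))$ of one of the networks. Indeed, its other parents have weight below $r(w)$, and an occurring trigger is clean by (R4).
- (c) A node that is neither faint nor a target has at least $d-1$ heavy parents.

We now walk from $w_0$ to $w_m$. A node becomes *known* when we first visit one of its children. At $w_s$ with $s<m$, a target $w_t$ with $t>s$ is *available* if all its anchors are known. If some target is available, we *jump* to the available target of largest index. Otherwise we *step* to $w_{s+1}$.

*Step 4: Describing the walk.* Consider a jump from $w_s$ to $w_t$ that is not the first move. The target $w_t$ was not available at the preceding move, since that move would otherwise have gone beyond $w_s$. Hence some anchor $u$ of $w_t$ became known at $w_s$, and $r(w_t)\le\rho_u/b$ by (a). Different jumps give different nodes $u$. Allowing also for the first move, we obtain

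$$\sum_{\text{jumps}}r\le b^{d-1}+2c_1L/b=O(b^{d-1}), \tag{8}$$

where $r$ is the range of the target reached.

Call a visited node a *fork* if at least two nodes become known there. Suppose that a fork is reached by a step and is not faint. If it is a target, it was not available, so one of its anchors becomes known there. If it is not a target, (c) shows that one of its newly known parents is heavy. In both cases a heavy node becomes known. Every other fork is $w_0$, is faint, or is reached by a jump. So there are $O(b^{d-1})$ forks.

A step from $w_s$ always leads to a node that became known at $w_s$, because otherwise the chain could be shortened. Therefore a step from a node that is not a fork is forced.

Given the two networks and $w_0$, the walk can thus be reconstructed from the following data:

- the number of moves and the number of jumps;
- for each jump, its position among the moves, its range $r$, its anchors among the at most $dL$ known nodes, the network in (b), and its index in the list;
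- for each step from a fork, the parent chosen.

A jump takes $O(\log L+r)=O(r)$ bits by (7), and a fork takes $O(1)$ bits. By (8), the whole description has $O(b^{d-1})$ bits.

Let $K$ be the set of end nodes of live chains, taken over all pairs of regular runs. The reconstruction does not use the runs, so

$$|K|\le n2^{O(b^{d-1})}=n2^{O(B^{1-1/d})}.$$

*Step 5: Noise-free networks.* Put $\lambda=\sqrt L$. Call a node *large* if its flow is at least $2^{-\lambda}$ in one of the networks. There are at most $2\Phi2^\lambda$ large nodes.

An active node $v$ is not a root, so $\mathbb F_v=H(X_v)\ge1-\max_xp_v(x)$. If $v$ is not large, one of the distinct states $X_v,Z_v$ therefore has probability below $2^{-\lambda}$. By (R3), a live chain contains only $O(L/\lambda)=O(\lambda)$ nodes that are not large. Its end is reached from $T$ or from a large node in $O(\lambda)$ steps. Hence $|K|\le n2^{O(\sqrt B)}$.

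*Step 6: Conclusion.* Put $J=T\cup K\cup\mathrm{pa}(K)$. Suppose that two regular runs are compatible on $J$ and differ at some $w_0\in T$.

Let $w_0,\dots,w_t$ be any chain of nodes of $J$ at which the runs differ. By compatibility it is live, so $w_t\in K$. Also by compatibility, the runs differ at a parent of $w_t$, and this parent lies in $J$. The chain can thus be extended forever, which is impossible in a finite acyclic graph. So the event in the proposition requires an irregular run. ■

### A.2. Selecting with little flow

To *append* nodes means to add them without changing the parents or kernels of existing nodes. The *cost* is the sum of their flows. All appended nodes are binary and have at most $d$ parents.

Suppose that, among at most $2^\ell$ binary nodes with $\ell\ge1$, no two equal 1 simultaneously. By concavity, their entropies, and hence their flows, sum to at most

$$2^\ell h(2^{-\ell})\le\ell+2. \tag{9}$$

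**Lemma 1.** *Let $m=b^{d-1}$ with $b\ge2$. Suppose a network contains bits $A=(A_1,\dots,A_m)$ and bits $Y_{y,c}$ for $y\in\{0,1\}^m$ and $1\le c\le\kappa$, with any joint distribution. One can append nodes that compute all the bits $Y_{A,c}$ without error, at cost*

$$O\Big(m(b+\log\kappa)\big(1+\mathbb E\textstyle\sum_cY_{A,c}\big)\Big).$$

*For $d=2$ the appended nodes are noise-free.*

**Proof.** *Step 1: Switches.* We use the base-$b$ decomposition familiar from data structures for partial sums. Consider all single positions of the address, together with all integer intervals

$$(jb^{t+1},\,jb^{t+1}+eb^t]\subseteq(0,m],\qquad j\ge0,\quad 0\le t\le d-2,\quad 1\le e\le b .$$

Their lengths sum to $O(mb)$. Each of them that has length greater than one is a disjoint union of two shorter ones.

For each interval and each word on it, append a *switch* indicating that $A$ agrees with this word. Each switch is a function of one address bit or the conjunction of two earlier switches. By (9), all switches together cost $O(mb)$.

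If $ib<m$, the base-$b$ expansion of $ib$ splits $(0,ib]$ into at most $d-2$ of the intervals. So at most $d-2$ switches decide whether $A$ begins with a given word of length $ib$.

*Step 2: Relays.* For each $c$ and each word $y$ of length $ib<m$, append a complete binary tree of depth $b$, directed towards its top node. Its leaves are indexed by $z\in\{0,1\}^b$. The tree is *enabled* if $A$ begins with $y$, and each of its nodes has the switches deciding this as parents. Put $\theta=2^{-b}/\kappa$.

If the tree is not enabled, each of its nodes independently takes the value 1 with probability $\theta$. If it is enabled, each inner node is the disjunction of its two predecessors in the tree, and the leaf $z$ is the conjunction of two nodes:

- the switch for the word $z$ on $(ib,(i+1)b]$;
- the top node of the tree for $(yz,c)$, or the node $Y_{yz,c}$ if $yz$ has length $m$.

Every node has at most $d$ parents. By downward induction on $i$, the top node of an enabled tree equals $Y_{A,c}$, and the tree contains exactly $(b+1)Y_{A,c}$ ones. The trees for the empty word are always enabled and give the outputs. For $d=2$ they are the only trees.

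*Step 3: Cost.* Apply (4) with $\sigma(1)=\theta$. Nodes of disabled trees contribute nothing. In an enabled tree, a zero contributes at most $2\theta$ and a one contributes $b+\log\kappa$. For each of the $m/b$ values of $i$, exactly $\kappa$ trees are enabled, each with fewer than $2^{b+1}$ nodes. So the relays cost at most

$$\frac mb\Big(4+(b+1)(b+\log\kappa)\,\mathbb E\sum_cY_{A,c}\Big).\qquad■$$

For a binary word $z$, let $|z|$ be the position of its last 1, with $|z|=0$ for the zero word.

**Lemma 2.** *Suppose a network contains bits $A=(A_1,\dots,A_m)$, and let $\mu:\{0,1\}^m\to\{0,1\}^m$ be any map. One can append nodes that compute $\mu(A)$ at cost*

$$O\big(m^{d/(d-1)}+m\,\mathbb E|\mu(A)|\big).$$

*For $d=2$ they are noise-free and cost $O(m^2)$.*

**Proof.** Padding with zeros increases $m$ by at most a constant factor, so assume $m=b^{d-1}$ with $b\ge2$. Cut $\mu(y)$ into $m/b$ pieces of length $b$. For each piece $i$ and each nonzero $z\in\{0,1\}^b$, let $Y_{y,(i,z)}$ be a constant root indicating whether piece $i$ of $\mu(y)$ equals $z$.

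Here $\log\kappa=O(b)$ and $\sum_cY_{A,c}\le|\mu(A)|/b+1$. So Lemma 1 yields the indicators of the nonzero values of all pieces of $\mu(A)$ within the stated cost.

It remains to convert these indicators to bits. Given the indicators for a word of length $\ell$, one layer of disjunctions gives those for the word with one position deleted. By (9), this costs at most $\ell+2$. The indicators for both halves of the word therefore cost $O(\ell^2)$. Recursing on the halves gives the individual bits at cost $O(b^2)$ per piece, or $O(mb)$ in all. ■

### A.3. Proofs

**Proof of Theorem 1.** Apply Proposition 1 with $\mathfrak B^1=\mathfrak B^2=\mathfrak B$ and $W=V$. Obtain the second run from the first by independently resampling the disturbances outside $J$. The runs are compatible on $J$, so $\Pr\{X^1_T\ne X^2_T\}\le\varepsilon$. Some fixed value of the resampled disturbances preserves this bound, and for that value $X^2_T$ is a function of $U_J$. ■

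**Proof of Theorem 2.** Apply Proposition 1 in the same way, with $T=\{w\}$. Let $V^*$ be the set of common ancestors of $v$ and $w$, and put $C=J\cap V^*$. Since $V^*$ is ancestral, $X_C$ is a function of $U_{V^*}$.

Define a second run $X'$ by drawing $U'_{V^*}$ afresh from the conditional distribution of $U_{V^*}$ given $X_C$, and keeping all other disturbances. Then $X'_C=X_C$. At each node of $J$ the runs have the same state or the same disturbance, so they are compatible there. Hence $\Pr\{X_w\ne X'_w\}\le\varepsilon$.

Outside $V^*$, the nodes $v$ and $w$ depend on disjoint sets of disturbances. Thus $X_v$ and $X'_w$ are independent given $X_C$. By Fano's inequality,

$$I(X_v:X_w\mid X_C)\le I(X_v:X'_w\mid X_C)+H(X_w\mid X'_w)\le h(\varepsilon)+\varepsilon\log q.\qquad■$$

**Proof of Theorem 3.** Start with fair roots $A_1,\dots,A_m$ and $Y_y$, $y\in\{0,1\}^m$. Append two disjoint copies of the construction of Lemma 1 with $\kappa=1$, and let $v,w$ be their outputs. The flow is $O(mb)=O(b^d)$, the common causes are the original roots, and $X_v=X_w=Y_A$.

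Given any set of at most $2^{m-1}$ nodes, the address points to a root outside this set with probability at least $\frac12$. In that case $Y_A$ is a fair bit, even given $A$ and the disturbances of the set. This proves the second statement. It also proves the first, because $I(X_v:X_w\mid X_C)=H(Y_A\mid X_C)$. ■

**Proof of Theorem 4.** We turn fair bits into a sample of $p$ with the help of a short message, which is read from a table. Such messages go back to Harsha et al. [8], and Step 2 is the collision argument of the leftover hash lemma [9]. Below, a *gate* is a noise-free binary node with at most two parents. Its flow is at most 1.

*Step 1: Reduction to fair bits.* Let $\pi$ be the product of the marginals of $p$, and put $\lambda=\lceil\log n\rceil$. Split the coordinates into $\lceil n/\lambda\rceil$ blocks of size at most $\lambda$. On each block, multiply the probabilities of $\pi$ by $1-2^{-2\lambda}$ and round up to multiples of $2^{-3\lambda}$. The results sum to at most 1, and we add the remainder to one configuration. The product $\pi'$ of these block distributions satisfies

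$$\pi'\ge(1-n^{-2})^n\pi\ge\pi/2.$$

It is the image of the uniform distribution on $\{0,1\}^N$, with $3n\le N\le6n$, under a map $\varphi$ whose output bits each depend on $3\lambda$ inputs. By Lemma 2 with $d=2$, evaluating $\varphi$ costs $O(n\log^2n)$ for any input distribution.

Let $R\in\{0,1\}^N$ have the distribution $r(z)=2^{-N}p(\varphi(z))/\pi'(\varphi(z))$. Then $\varphi(R)\sim p$. The function $\iota(z)=\log(2^Nr(z))$ is at most $N$, and

$$\mathbb E\,\iota(R)=D(p\|\pi')\le I(p)+1.$$

Since $t\log(1/t)\le1$, its positive part satisfies $\mathbb E\,\iota^+(R)\le I(p)+2$.

*Step 2: A short message.* Put $\ell(z)=\lceil\iota^+(z)+2\log N\rceil\le2N$. Given $R$, choose $\xi\in\{0,1\}^{2N}$ uniformly subject to $|\xi|\le\ell(R)$. Let $G$ be an independent uniform $N\times2N$ Toeplitz matrix over $\mathrm{GF}(2)$, and put $S=R+G\xi$.

The matrix $G$ maps each fixed nonzero vector to a uniform vector. So two independent samples $S,S'$, formed with the same $G$, satisfy

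$$\Pr\{S=S'\}\le2^{-N}+\sum_zr(z)^22^{-\ell(z)}\le2^{-N}(1+N^{-2}).$$

Fix a matrix $G$ for which this bound holds. By the Cauchy–Schwarz inequality, $S$ is within total variation distance $1/N$ of uniform. Couple it with a uniform $S^*$ so that $\Pr\{S\ne S^*\}\le1/N$.

Define a message $M\in\{0,1\}^{2N+2}$ as follows. If $S=S^*$, it is the word $10$ followed by $\xi$. Otherwise it is $01$ followed by $\varphi(R)$ and zeros. Then

$$\mathbb E|M|\le I(p)+O(\log n).$$

Moreover, $\varphi(R)$ is a function $\psi(S^*,M)$: it is either $\varphi(S^*+G\xi)$ or is contained in $M$.

Multiplication by $G$ reduces to a product of polynomials of degree $O(N)$, and hence to a product of integers with $O(N\log N)$ bits. Integers with $k$ bits can be multiplied with $O(k\log k\log\log k)$ gates [14]. So evaluating $\psi$ costs $O(n\log^3n)$ for any input distribution.

*Step 3: The table.* Round the conditional probabilities of $M$ given $S^*$ down to multiples of $2^{-5N}$, and give the remaining mass to the zero word. The rounded message can be written as $\mu(A)$, where $A$ consists of $6N$ fair roots, the first $N$ of which form $S^*$. Since $\mathbb E|\mu(A)|\le\mathbb E|M|$, Lemma 2 computes it at cost $O(nI(p)+n^{d/(d-1)})$.

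If $\mu(A)\ne0$, we output $\psi(S^*,\mu(A))$. This produces a measure $p_1\le p$ of total mass $1-\gamma$, where $\gamma\le2^{2N+2-5N}\le2^{-2N}$.

*Step 4: The remaining mass.* If $\gamma>0$, we output a sample of $p_2=(p-p_1)/\gamma$ on the event $\mu(A)=0$. The indicator $E_\emptyset$ of this event is a function of the first two bits of $\mu(A)$.

For every word $y$ of length less than $n$, add a root $G_y$ distributed as the next bit under $p_2$ given the prefix $y$. For impossible prefixes the choice is arbitrary. Put

$$E_{y1}=E_y\wedge G_y,\qquad E_{y0}=E_y\wedge\neg G_y.$$

Trees of disjunctions over the $E_y$ with $y$ of length $n$ give the bits of the sample. These are $O(n2^n)$ gates, all equal to zero unless $E_\emptyset=1$. They cost $O(n2^nh(\gamma))=O(1)$. A further $O(n)$ gates choose between the two outputs, and the result has distribution exactly $p$.

The costs add up to $O(nI(p)+n^{d/(d-1)})$. For $d=2$ the whole network is noise-free and costs $O(n^2)$, since $I(p)\le n$. ■

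**Proof of Theorem 5.** Put $s=n-\ell\ge n/2$, and let $T$ be the set of observed nodes. We use counting in the manner of Shannon [15], applied to bounded descriptions of networks of unbounded size.

*Step 1: Sketches.* Let $\Phi=cn^{d/(d-1)}$ with a small constant $c>0$, and put $\tau=2^{-s/2}$. For a network of flow at most $\Phi$, define

$$W=\{v:\mathbb F_v\ge\tau\},\qquad W^+=T\cup W\cup\mathrm{pa}(W).$$

Then $|W^+|=O(n^22^{s/2})$. Number the nodes of $W^+$, beginning with the observed nodes in their given order. The *sketch* of the network records:

- the set $W$ and the parents of its nodes;
- the kernels on $W$ and the marginals on $W^+$, with all entries rounded down to multiples of $\tau$.

There are at most $2^{O(n^32^{s/2})}$ sketches.

*Step 2: A sketch almost determines $f$.* Suppose that networks for $p_f$ and $p_{f'}$ have the same sketch. Identify their sets $W^+$, and couple the runs by using the same disturbances there. Proposition 1 with $\varepsilon=\frac18$ gives a set $J\subseteq W^+$. If $c$ is small and $n$ is large, then $|J|\le2^{s/8}$.

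The runs are compatible at $v\in J$ unless one of the following happens.

- $Z^1_v\ne Z^2_v$. This has probability $O(\tau)$.
- $v\in W$, and for some configuration of its parents the two structural equations give different values at $U_v$. This has probability $O(\tau)$.
- $v\notin W$, and $v$ is active in one of the runs. Since $U_v$ is independent of the parents of $v$, (6) bounds this probability by $2q\,\mathbb E\delta_v\le2q\sqrt\tau$ for each run.

Therefore, for large $n$,

$$\Pr\{X^1_T\ne X^2_T\}\le\tfrac18+O(2^{s/8}2^{-s/4})\le\tfrac14 .$$

The total variation distance between $p_f$ and $p_{f'}$ equals the fraction of inputs on which $f$ and $f'$ differ. This fraction is thus at most $\frac14$.

By Hoeffding's inequality, a random function is this close to a fixed one with probability at most $e^{-2^s/8}$. So the fraction of functions $f$ for which $p_f$ can be generated with flow at most $\Phi$ is at most

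$$2^{O(n^32^{s/2})}e^{-2^s/8}=o(1).$$

For noise-free networks the same argument applies with $\Phi=cn^2$.

*Step 3: Layers.* It remains to prove the bound $\Omega(n\ell)$, and by Step 2 we may assume $\ell\ge4$. Consider any $(d,q)$-network for $p_f$. Let $V_j$ consist of the nodes whose shortest directed path to $T$ has length $j$.

Replace $k^v$ by $p_v$ for all $v\in V_j$; compare the edge-cutting operation of [10]. Let $P_j$ be the resulting joint distribution and $r_j$ its marginal on $T$. Then

$$\sum_{v\in V_j}\mathbb F_v=D(P\|P_j)\ge D(p_f\|r_j). \tag{10}$$

The case $j=0$ recovers (1). The distribution $r_j$ is generated by a network on $V_0\cup\dots\cup V_j$. For $j\le s/(4\log d)$, this network has at most $N:=\lceil nd2^{s/4}\rceil$ nodes.

*Step 4: Small networks are far from $p_f$.* In a network with at most $N$ nodes, multiply each kernel entry by $1-1/(2N)$, round up to a multiple of $1/(2qN)$, and add the remainder of each row to one entry. The observed distribution $r$ is replaced by a distribution $r'\ge r/2$. There are at most $2^{O(N\log N)}$ possibilities for $r'$.

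For each $r'$, the inequality of arithmetic and geometric means gives

$$\sum_f2^{-2^sD(p_f\|r')}=\prod_{x\in\{0,1\}^s}\Big(2^s\sum_{y\in\{0,1\}^\ell}r'(x,y)\Big)\le1 .$$

So $D(p_f\|r')\le\ell/2$ holds for at most a fraction $2^{-2^s\ell/2}$ of the functions $f$. Since $N\log N=o(2^s)$, all but a vanishing fraction of them satisfy

$$D(p_f\|r)\ge\ell/2-1\ge\ell/4$$

for every $r$ generated with at most $N$ nodes.

For such $f$, sum (10) over the disjoint layers with $0\le j\le s/(4\log d)$. This gives $\mathbb F_{d,q}(p_f)\ge s\ell/(16\log d)=\Omega(n\ell)$. ■
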